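# The Batch Complexity of Zero-Sum Markov Games against an Unrestricted Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Wang and Yang (2023) showed that, under an eluder condition, one player of an unknown zero-sum Markov game can achieve $\widetilde O(\sqrt K+K/B)$ regret with $B$ batches against an opponent who may change policy in every episode. We determine, class by class, how far the term $K/B$ can be improved, for model classes that satisfy the eluder condition and a likelihood regularity condition. First, we introduce the *ambush coefficient* and prove that it characterizes the number of batches needed when their lengths are chosen adaptively, a case that Xiong et al. left untreated for games. Second, we compare adaptive and fixed grids. If regret $K^{1/2+o(1)}$ takes $K^{\alpha_{\rm ad}}$ adaptive batches and $K^{\alpha_{\rm fix}}$ fixed batches, the possible pairs $(\alpha_{\rm ad},\alpha_{\rm fix})$ form exactly the triangle with vertices $(0,0)$, $(1/6,1/3)$ and $(1/2,1/2)$. Every point is attained by at most three matrix games of size at most $4\times3$. Third, a finite class that does not vary with $K$ needs at most $2$, or $\Theta(\log K)$, or $\widetilde\Theta(\sqrt K)$ batches, according to an explicit criterion.

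## 1 Introduction

Reinforcement learning is often deployed in batches: a policy runs for many episodes, and the data are examined only afterwards. In a competitive environment, the opponent need not share this restriction. It can wait for the learner to start a long batch and then play an action that the learner has never seen.

Xiong et al. (2023) formulated this problem for zero-sum Markov games in their Eluder-Condition (EC) class. For $\widetilde O(\sqrt K)$ regret over $K$ episodes, their algorithms use $O(\log K)$ policy switches, or $\widetilde O(\sqrt K)$ batches on a grid fixed in advance. For MDPs, they also show that polylogarithmically many batches suffice if the lengths are chosen adaptively. They exclude games from that result, because the opponent's policy can change within a batch.

Lower bounds of order $K/B$ are known for particular problems with adversarial contexts (Han et al., 2020; Wang et al., 2021). They do not say which classes of games are hard, or whether adaptive lengths help. In a game, waiting may cost the opponent, and the learner's gains during the wait can pay for a later surprise. This leads to the question:

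> **How many batches does a given class of zero-sum games require, and how much does it help to choose their lengths adaptively?**

We answer both parts through one coefficient. Table 1 summarizes the results.

| Batches for $\widetilde O(\sqrt K)$ regret in games | Xiong et al. (2023) | This paper |
|---|---|---|
| Adaptive grid | only the fixed-grid bound | matching bounds for each class |
| Fixed grid, if $B$ adaptive batches suffice | $\widetilde O(\sqrt K)$ | $\widetilde O(\min\{B^2,K^{1/4}\sqrt B\})$, with tight exponents |
| Finite class not varying with $K$ | $\widetilde O(\sqrt K)$ | $\le2$, $\Theta(\log K)$ or $\widetilde\Theta(\sqrt K)$ |

*Table 1: Factors depending on the horizon and on the complexity of the class are suppressed.*

Our contributions are as follows.

- We prove a regret lower bound in terms of the ambush coefficient. It holds for adaptive grids and randomized policies, and the opponent it uses is oblivious. An algorithm matches it up to eluder, horizon, regularity and logarithmic factors (§4).
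- We convert adaptive grids into fixed ones, and construct examples showing that the conversion is optimal (§5). One of them is an EC class of constant dimension on which $O(\log K)$ switches suffice, while about $K^{1/6}$ adaptive batches or $K^{1/3}$ fixed batches are needed.
- We classify all finite classes that do not vary with $K$ (§6). In particular, if the games in such a class have distinct values, $O(\log K)$ fixed batches suffice.

**Related Works.** Earlier work, and the ideas that we borrow from it, are discussed in §A.

## 2 Preliminaries

**Zero-Sum Markov Games.** The games in a finite class $\mathcal M$ share a horizon $H$, an initial state, and finite state and action sets. At a tuple $z=(h,s,a,b)$, the game $M$ draws an outcome $o=(r,s')$ from a law $P_M(\cdot\mid z)$ on a finite set. The total reward of an episode lies in $[0,1]$. Both players observe states, actions and rewards.

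Let $\Pi_1$ and $\Pi_2$ be the finite sets of deterministic policies of the learner and the opponent. These may depend on the history within the episode. For strategies $x\in\Delta(\Pi_1)$ and $y\in\Delta(\Pi_2)$, let $u_M(x,y)$ be the expected total reward. The value of $M$ and the exploitability of $x$ are
$$v_M=\max_x\min_y u_M(x,y),\qquad \mathrm{ex}_M(x)=v_M-\min_y u_M(x,y)\in[0,1].$$

**Function Approximation.** The learner knows $\mathcal M$, which contains the true game $M^*$. Write
$$\ell_{M,M'}(z)=1-\sum_o\sqrt{P_M(o\mid z)P_{M'}(o\mid z)}$$
for the squared Hellinger distance.

**Assumption 2.1 (Eluder condition).** There is $D\ge1$ such that the following holds for all $M^*\in\mathcal M$, $h\in[H]$ and $\beta\ge1$, and all sequences of games $M^k\in\mathcal M$ and step-$h$ tuples $z^k$ of length at most $K$:
$$\sum_{i<k}\ell_{M^k,M^*}(z^i)\le\beta\ \text{ for all }k\quad\Longrightarrow\quad\sum_k\ell_{M^k,M^*}(z^k)\le D\beta .$$

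This is the $\ell_2$-type eluder condition of Xiong et al. for the Hellinger loss, with $D=O(d\log K)$ in their notation. It always holds with $D=2|\mathcal M|$, since each game contributes at most $\beta+1$.

**Assumption 2.2 (Regularity).** There is $V\ge1$ such that, for all $M,M',z$,
$$\min\{1,\ \chi^2(P_M(\cdot\mid z)\,\|\,P_{M'}(\cdot\mid z))\}\le V\ell_{M,M'}(z).$$

This holds with $V=1$ for deterministic games, with $V=8L$ if one-step likelihood ratios are at most $L$, and with some finite $V$ for every finite class. Our algorithms use only Assumption 2.1. The general lower bound uses only Assumption 2.2.

**Learning Goal.** In batch $j$, the learner plays one strategy $x_j$ for $n_j$ episodes. Put $t_j=n_1+\dots+n_j$ and $t_0=0$. On an *adaptive grid*, both $x_j$ and $n_j$ may depend on earlier batches and on a random seed. On a *fixed grid*, the lengths are constants.

Let $x^k$ be the learner's strategy in episode $k$. The opponent chooses $y^k$ knowing $M^*$, the past and $x^k$. The regret is
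$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(v_{M^*}-u_{M^*}(x^k,y^k)\big).$$
Its terms can be negative. An algorithm *guarantees regret $R$* if $\Pr(\mathrm{Reg}(K)>R)\le K^{-8}$ for every $M^*\in\mathcal M$ and every opponent. Its expected regret is then at most $R+1$. Throughout, $K\ge5$ and $\iota=\log((2|\mathcal M|+H)K^8)$.

## 3 Ambush Coefficient

Let $\mathcal N\subseteq\mathcal M$ be a nonempty set of games that the learner has not ruled out. We measure the information in a trajectory $\tau$ by
$$I_{\mathcal N}(\tau)=\min\Big\{1,\sum_{h=1}^H w_{\mathcal N}(z_h)\Big\},\qquad w_{\mathcal N}(z)=\max_{M,M'\in\mathcal N}\ell_{M,M'}(z).$$
Fix $\lambda,\eta>0$. For $\pi\in\Pi_1\times\Pi_2$, define
$$W_{\mathcal N}(\pi)=\max_{M\in\mathcal N}\mathbb E_M^\pi I_{\mathcal N},\qquad \tilde u_{\mathcal N}(\pi)=\max_{M\in\mathcal N}u_M(\pi)+\lambda W_{\mathcal N}(\pi),$$
and extend both bilinearly to pairs $(x,y)$. Finally, let
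$$U_{\mathcal N}(x)=\min_y\tilde u_{\mathcal N}(x,y),\qquad \psi_{\mathcal N}(x)=\max_{M\in\mathcal N}\big[v_M+\eta\,\mathrm{ex}_M(x)\big].$$

**Definition 3.1 (Ambush coefficient).**
$$\mathsf{amb}_{\lambda,\eta}=\max_{\emptyset\ne\mathcal N\subseteq\mathcal M}\ \min_x\ \big[\psi_{\mathcal N}(x)-U_{\mathcal N}(x)\big].$$

Here $U_{\mathcal N}(x)$ is what $x$ earns when information is rewarded at the rate $\lambda$. The target $\psi_{\mathcal N}(x)$ is the value plus a premium of $\eta$ per unit of exploitability. The coefficient is small when the opponent must always either pay this premium or reveal information.

The function $U_{\mathcal N}$ is concave, $\psi_{\mathcal N}$ is convex, and neither increases when $\mathcal N$ shrinks. Moreover,
$$U_{\mathcal N}(x)\ge v_M-\mathrm{ex}_M(x)\quad(M\in\mathcal N),\qquad\qquad 0\le\mathsf{amb}_{\lambda,\eta}\le\eta. \tag{1}$$
The first inequality follows from $\tilde u_{\mathcal N}\ge u_M$. Singletons give $\mathsf{amb}_{\lambda,\eta}\ge0$. An optimal strategy of a highest-valued game in $\mathcal N$ gives $\mathsf{amb}_{\lambda,\eta}\le\eta$.

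## 4 Adaptive Batch Problem

**Theorem 4.1 (Lower bound).** *Under Assumption 2.2, suppose that an algorithm with at most $B$ adaptive batches guarantees regret $R$. Then, for all $\lambda,\eta>0$,*
$$R+2\ \ge\ (1+\eta)^{-B}\min\Big\{K\,\mathsf{amb}_{\lambda,\eta},\ \frac{\lambda}{2V}\Big\}.$$
*This holds even if the guarantee is required only against oblivious opponents who change strategy at most twice.*

The matching algorithm maintains nested confidence sets $\mathcal V_j$. A subscript $j$ on $U$ or $\psi$ refers to $\mathcal N=\mathcal V_j$, and $\bar v_j=\max_{M\in\mathcal V_j}v_M$. Let $L_t(M)=\sum_{k\le t}\sum_h\log P_M(o_h^k\mid z_h^k)$.

> **Algorithm 1 (Credit-Batch).** Input: $\lambda\ge1$ and $\eta,\kappa\in(0,1]$. Set $\theta=\kappa/(6DH)$ and $\mathcal V_1=\mathcal M$. For $j=1,2,\dots$, stopping after episode $K$:
>
> 1. Let $x_j^\circ$ minimize $\psi_j-U_j$. Put $g_j=\psi_j(x_j^\circ)-\bar v_j\in[0,1]$.
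> 2. Put $\sigma_{j-1}=1+\sum_{i<j}n_ig_i$. Choose $x_j=x_j^\circ$ and $n_j=1+\lfloor\theta\min\{t_{j-1},\sigma_{j-1}/g_j\}\rfloor$, where $\sigma_{j-1}/0=\infty$.
> 3. Play $x_j$ for $n_j$ episodes.
> 4. Set $\mathcal V_{j+1}=\{M\in\mathcal V_j: L_{t_j}(M)\ge\max_{M'\in\mathcal V_j}L_{t_j}(M')-\iota\}$.

All our upper bounds contain the statistical term
$$\mathcal E_\lambda=K/\lambda+450\,\lambda DH\iota .$$

**Theorem 4.2 (Upper bound).** *Under Assumption 2.1, Algorithm 1 with $\kappa=\eta$ uses $O(DH\eta^{-1}\log K)$ batches and guarantees regret $K\,\mathsf{amb}_{\lambda,\eta}+\mathcal E_\lambda$.*

The proofs are in §B. To see that the bounds match, suppose that some algorithm with $B$ adaptive batches guarantees regret $R\ge\sqrt K$. Take $\eta=1/B$ and $\lambda=12VR$. Since $e(R+2)<6R=\lambda/(2V)$, Theorem 4.1 gives
$$K\,\mathsf{amb}_{12VR,\,1/B}\le 6R. \tag{2}$$
Algorithm 1 therefore guarantees regret $O(VDH\iota\cdot R)$ with $O(DH\log K\cdot B)$ batches.

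**Comparison with Previous Algorithms.** Using only $\mathsf{amb}_{\lambda,\eta}\le\eta$ and tuning $\lambda$ gives regret $O(\sqrt{DH\iota K}+DHK\log K/B)$. This has the form of the bound of Xiong et al. Their analysis charges the maximal regret to each of a few bad batches. Algorithm 1 instead limits each batch so that its possible loss is a small fraction of the premiums collected so far. These premiums then pay for the bad batches.

## 5 Batch Learning Problem on a Fixed Grid

On a fixed grid, the learner cannot shorten a batch when its strategy becomes more exploitable, so it must adjust the strategy. We replace Step 2 of Algorithm 1 by the grid $n_j=1+\lfloor\theta t_{j-1}\rfloor$ and one of two rules.

**Rule A.** Let $x_j^{\rm s}$ minimize $\psi_j$, and put $p_j=\psi_j(x_j^{\rm s})-\bar v_j\in[0,g_j]$. Play
$$x_j=q_jx_j^\circ+(1-q_j)x_j^{\rm s},\qquad q_j=\min\{1,\ 2p_j/(\eta g_j)\},$$
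with $q_j=1$ if $g_j=0$.

**Rule B.** Let $x_j^{\rm g}$ maximize $U_j$, and put $m_j=U_j(x_j^{\rm g})$. With $\mathrm{clip}(u)=\min\{\kappa,\max\{0,u-\kappa\}\}$, play
$$x_j=q_jx_j^{\rm g}+(1-q_j)x_j^\circ,\qquad q_j=\mathrm{clip}(m_j-\bar v_j)/\kappa .$$

**Theorem 5.1.** *Under Assumption 2.1, this grid has $O(DH\kappa^{-1}\log K)$ batches, and:*

*(a) Rule A with $\kappa=\eta^2/3$ guarantees regret $K\,\mathsf{amb}_{\lambda,\eta}+\mathcal E_\lambda$.*

*(b) Rule B with any $\kappa\le\eta$ guarantees regret $\frac32K\,\mathsf{amb}_{\lambda,\eta}+K\kappa^2/\eta+\mathcal E_\lambda$.*

**Corollary 5.2.** *Under both assumptions, suppose that $B$ adaptive batches guarantee regret $R\in[\sqrt K,K]$. Then regret $O(VDH\iota R)$ can be guaranteed on a fixed grid with*
$$O\Big(DH\log K\cdot\min\big\{B^2,\sqrt{BK/R}\big\}\Big)\ \text{ batches.}$$

The following example shows that neither term of the minimum can be improved.

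**Example.** Let $0<\gamma\le1/100$ and $0<\omega\le\gamma/3$. The class $\mathcal M(\gamma,\omega)$ consists of three matrix games ($H=1$) with rows $\mathsf S,\mathsf G,+,-$ and columns $1,2,3$:
$$
M_0=\begin{pmatrix}\gamma\omega&0&0\\ \omega&-1&-1\\0&-1&-1\\0&-1&-1\end{pmatrix},\quad
M_+=\begin{pmatrix}\gamma\omega&-\omega&-\omega/2\\ \omega&\omega&-\omega/\gamma\\0&0&0\\0&0&-1\end{pmatrix},\quad
M_-=\begin{pmatrix}\gamma\omega&-\omega&-\omega\\ \omega&\omega&-2\omega/\gamma\\0&0&-1\\0&0&0\end{pmatrix}.
$$
An entry $c$ pays the deterministic reward $(1+c)/2$. Each matrix has value $0$, because it has a nonnegative row and its third column is nonpositive. The assumptions hold with $D=6$ and $V=1$. With the Bellman residual as the loss, this is also an $\ell_2$-type EC class of constant dimension in the sense of Xiong et al.

**Theorem 5.3.** *For the class $\mathcal M(\gamma,\omega)$:*

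*(a) Regret $O(\sqrt{K\log K})$ can be guaranteed with $O(\gamma^{-1}\log K)$ adaptive batches, and with $O(\omega^{-1}\log K)$ fixed batches.*

*(b) If $B$ adaptive batches guarantee regret $R$, then $R+2\ge e^{-2\gamma B}\omega K/2$.*

*(c) Every algorithm with $B\le\min\{1/\omega,\,1/(100\gamma^2)\}$ fixed batches has, for some game and some oblivious opponent, expected regret at least*
$$\frac{\omega K}{84(1+\gamma B)}.$$

The idea behind (c) is as follows. While the opponent plays column 1, the possibility of $M_0$ confines the learner to the safe row $\mathsf S$, which earns little. A move to column 2 makes $\mathsf S$ a losing row. The learner must then turn to the greedy row $\mathsf G$, which is about $1/\gamma$ times more exploitable. It needs a run of short batches to build up credit. An adaptive grid supplies this run once, whereas a fixed grid must be ready for it at all times.

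Call a sequence of classes $(\mathcal M_K)$ *tame* if $D$, $H$, $V$ and $\log|\mathcal M_K|$ are at most $K^{o(1)}$. Let $\alpha_{\rm ad}$ be the infimum of those $c>0$ for which $K^c$ adaptive batches guarantee regret $K^{1/2+o(1)}$. Define $\alpha_{\rm fix}$ in the same way for fixed grids.

**Theorem 5.4.** *The set of pairs $(\alpha_{\rm ad},\alpha_{\rm fix})$ attained by tame sequences is exactly*
$$0\le\alpha_{\rm ad}\le\alpha_{\rm fix}\le\min\Big\{2\alpha_{\rm ad},\ \frac14+\frac{\alpha_{\rm ad}}2\Big\}.$$

Thus the largest factor that adaptive lengths can save is $K^{1/6+o(1)}$. The proofs for this section are in §C.

## 6 Classes That Do Not Vary with $K$

The examples behind Theorem 5.4 vary with $K$, as is usual for minimax lower bounds. For a single finite class, only three behaviours remain.

A set $\mathcal N\subseteq\mathcal M$ is *conflicting* if no learner strategy is optimal in all its games. An opponent strategy $y$ *hides* $\mathcal N$ if, for every $x$, all games in $\mathcal N$ induce the same trajectory law under $(x,y)$.

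**Theorem 6.1.** *Fix a finite class $\mathcal M$, and let constants depend on it. On either kind of grid, the number of batches needed to guarantee regret $\widetilde O(\sqrt K)$ is:*

1. *at most $2$, if no conflicting set can be hidden;*
2. *$\widetilde\Theta(\sqrt K)$, if some conflicting set is hidden by a strategy that is minimax for the opponent in every game of that set;*
3. *$\Theta(\log K)$, otherwise.*

*With $B$ batches, every guarantee $R$ satisfies $R+2=\Omega(K/B)$ in case 2, and $R+2\ge Ke^{-O(B)}$ in case 3.*

The proof is in §D. In case 2, all games in the set have the value $\max_xu_M(x,y)$, where $y$ is the hiding strategy. Hence this case cannot occur when the values are distinct.

For example, take two $2\times2$ games whose first column is zero. Second columns $(0,-1)^\top$ and $(-1,0)^\top$ give case 2. So the polylogarithmic adaptive-batch bound of Xiong et al. does not extend to games. Second columns $(0,-1)^\top$ and $(-1,-\frac12)^\top$ give case 3.

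## 7 Conclusion

Against an unrestricted opponent, batch complexity is governed by what it costs the opponent to withhold information, relative to the damage it can do later. This comparison characterizes adaptive grids, determines the possible gaps between adaptive and fixed grids, and classifies finite classes.

The characterization concerns model classes and high-probability guarantees. It is tight up to factors $O(VDH\iota)$ in regret and $O(DH\log K)$ in batches. Our algorithms use mixtures of history-dependent policies, and we do not claim that they are computationally efficient. We have not shown that Corollary 5.2 holds without Assumption 2.2, or for every value-based EC class.

---

# Appendix

## A Related Work

**Learning with Adaptivity Constraints.** The closest work is Xiong et al. (2023). We take from it the protocol, the eluder condition, and the division into good and bad batches. Perchet et al. (2016) and Gao et al. (2019) study batched stochastic bandits. The latter show that adaptive grids do not change the exponent of the minimax regret there. Han et al. (2020) and Wang et al. (2021) prove $K/B$ lower bounds for adversarial contexts and initial states, and Esfandiari et al. (2021) prove one for adversarial bandits. The idea of attacking a long batch, which is all that case 2 of Theorem 6.1 needs, comes from this line of work. Qiao and Wang (2024) obtain $O(H+\log\log K)$ batches for tabular games in self-play, where the learner controls both players. Qiao and Wu (2026) study grids that are imposed on the learner.

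**Learning in Zero-Sum Games.** Regret relative to the value has been studied without a batch constraint by O'Donoghue et al. (2021) and Huang et al. (2022), and recently by Zhang (2026) and Liu et al. (2026). Hiding strategies are analogous to the non-revealing strategies of Aumann and Maschler (1995). The principle of risking only past winnings appears, for known games, in Ganzfried and Sandholm (2015).

**General Function Approximation.** Definition 3.1 follows the decision-estimation coefficient of Foster et al. (2021) in exchanging regret for information at a fixed rate. The exploitability premium is what we add to account for batches. Our confidence sets are those of optimistic maximum likelihood (Liu et al., 2023). The Hellinger chain bound in §E.2 is known (Jayram, 2009; Foster et al., 2024), and we include a proof for completeness.

## B Proofs for the Adaptive Batch Problem

### B.1 Proof of Theorem 4.1

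Let $\delta=\mathsf{amb}_{\lambda,\eta}$, and let $\mathcal N$ attain the maximum in Definition 3.1. We drop the subscript $\mathcal N$.

**Step 1: Duality.** We have
$$\psi(x)-U(x)=\max_{M\in\mathcal N,\ \pi_2,\pi_2'\in\Pi_2}\big[v_M+\eta(v_M-u_M(x,\pi_2'))-\tilde u(x,\pi_2)\big].$$
The bracket is affine in $x$. By the minimax theorem, some law on $(M,\pi_2,\pi_2')$ gives it mean at least $\delta$ for every $x$. Let $\mu$ and $y$ be the marginals of $M$ and $\pi_2$. Let $y_M'$ be the conditional law of $\pi_2'$ given $M$. Define
$$\rho(x)=\mathbb E_{M\sim\mu}[v_M-u_M(x,y)],\qquad A(x)=\mathbb E_{M\sim\mu}[v_M-u_M(x,y_M')].$$
Since $\tilde u(x,y)\ge\mathbb E_\mu u_M(x,y)+\lambda W(x,y)$,
$$\rho(x)+\eta A(x)\ge\delta+\lambda W(x,y)\qquad\text{for all }x. \tag{3}$$

**Step 2: Every attack must fail.** Let $\mathbb P_M$ be the law of the run in $M$ when the opponent always plays $y$. For $M$ in the support of $\mu$, $0\le t<K$ and $t\le t'\le K$, put
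$$X_{M,t,t'}=\sum_{k\le t}\big(v_M-u_M(x^k,y)\big)+(t'-t)\big(v_M-u_M(x^{t+1},y_M')\big)\le K .$$
Let $F_{M,t,t'}$ be the event that $X_{M,t,t'}>R$ and that episodes $t+1,\dots,t'$ lie in one batch. The second condition is vacuous if $t'=t$.

This event is determined by the seed and the first $t$ episodes. Its probability is therefore unchanged if the opponent plays $y$ until episode $t$, then $y_M'$ until episode $t'$, and then a minimax strategy of $M$. Against that opponent, the event implies $\mathrm{Reg}(K)>R$. Hence $\mathbb P_M(F_{M,t,t'})\le K^{-8}$.

**Step 3: Change of measure.** Fix $\bar M\in\mathcal N$. Let $T$ be the first $k$ with $\sum_{i\le k}I(\tau^i)\ge1/V$, or $K$ if there is none. We claim that, for $t<K$ and any event $F$ determined by the seed and the first $t$ episodes,
$$\mathbb P_{\bar M}(F,\ T>t)\le\sqrt{e\,\mathbb P_M(F)}. \tag{4}$$

Number the steps of these episodes $i=1,\dots,tH$. Let $\xi_i$ be the indicator of $\sum_{i'\le i}w(z_{i'})<1/V$, which is known before $o_i$ is drawn. Then $T>t$ exactly when all $\xi_i$ equal $1$. If $\xi_i=1$, Assumption 2.2 gives
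$$\chi_i^2:=\chi^2(P_{\bar M}(\cdot\mid z_i)\,\|\,P_M(\cdot\mid z_i))\le Vw(z_i)<1,$$
and in particular the first law is absolutely continuous with respect to the second.

Set $\Lambda=\prod_i\xi_iP_{\bar M}(o_i\mid z_i)/P_M(o_i\mid z_i)$. Then $\mathbb P_{\bar M}(F,T>t)=\mathbb E_M[\mathbf 1_F\Lambda]$. Successive conditioning gives $\mathbb E_M[\Lambda^2\prod_i(1+\chi_i^2)^{-1}]\le1$. When $\Lambda>0$, we have $\sum_i\chi_i^2<1$. Thus $\mathbb E_M\Lambda^2\le e$, and Cauchy–Schwarz proves (4).

**Step 4: One run on which all constraints hold.** Work under $\mathbb P_{\bar M}$. Call $M$ *exceptional* if $F_{M,t,t'}$ occurs for some pair with $t<T$. There are at most $K^2$ pairs, so (4) bounds the probability of this by $2K^{-2}$. By Markov's inequality, with probability at least $1-2/K>1/2$, the exceptional games have $\mu$-mass at most $1/K$.

Put $Z_t=\sum_{k\le t}\rho(x^k)$. On the event just described, averaging $X_{M,t,t'}$ over $\mu$ gives
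$$Z_t+(t'-t)A(x^{t+1})\le R+1 \tag{5}$$
whenever $t<T$ and episodes $t+1,\dots,t'$ lie in one batch. This includes $t'=t$.

Next, let
$$J=\sum_kI(\tau^k)\,\mathbf 1\Big\{\sum_{i\le k}W(x^i,y)\le\frac1{2V}\Big\}.$$
The indicators are predictable, and the conditional mean of $I(\tau^k)$ is at most $W(x^k,y)$. So $\mathbb EJ\le1/(2V)$, and $J<1/V$ with probability at least $1/2$. In that case, either $T=K$ or $\sum_{k\le T}W(x^k,y)>1/(2V)$. Writing $G_t=\sum_{k\le t}(\delta+\lambda W(x^k,y))\ge0$, we obtain
$$G_T\ge\min\{K\delta,\lambda/(2V)\}. \tag{6}$$
The two probabilities sum to more than $1$. Fix a run on which both (5) and (6) hold.

**Step 5: Credit grows by at most $1+\eta$ per batch.** Let $C_t=R+1-Z_t$. Consider a batch $j$ with $t=t_{j-1}<T$, and put $t'=\min\{t_j,T\}$. By (3) and then (5),
$$C_{t'}+G_{t'}\le C_t+G_t+\eta(t'-t)A(x_j)\le(1+\eta)(C_t+G_t).$$
Therefore $C_T+G_T\le(1+\eta)^B(R+1)$. By (5), $C_{T-1}\ge0$, so $C_T\ge-1$. Thus $G_T\le(1+\eta)^B(R+2)$, and (6) completes the proof. ∎

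### B.2 Proof of Theorem 4.2

Write $v^*=v_{M^*}$. The following lemma, proved in §E, underlies our upper bounds.

**Lemma B.1 (Credit lemma).** *Under Assumption 2.1, consider any batched algorithm that maintains the sets $\mathcal V_j$. Let $\lambda\ge1$, $\kappa\in(0,1]$, $\theta=\kappa/(6DH)$ and $\delta,\zeta\ge0$. With probability at least $1-K^{-8}$, we have $M^*\in\mathcal V_j$ for all $j$, and the following implication holds. If numbers $\phi_j\in[0,2]$ satisfy, for every $j$,*

- *(C1) $U_j(x_j)\ge v^*+\phi_j-\delta$,*
- *(C2) $\mathrm{ex}_{M^*}(x_j)\le\phi_j/\kappa+\zeta$,*
- *(C3) $n_j-1\le\theta t_{j-1}$ and $(n_j-1)\phi_j\le\theta\big(1+\sum_{i<j}n_i\phi_i\big)$,*

*then $\mathrm{Reg}(K)\le K\delta+K\kappa\zeta/2+\mathcal E_\lambda$.*

Let $\delta=\mathsf{amb}_{\lambda,\eta}$. By the choice of $x_j^\circ$,
$$U_j(x_j^\circ)\ge\psi_j(x_j^\circ)-\delta=\bar v_j+g_j-\delta. \tag{7}$$

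**Proof of Regret.** Take $\zeta=0$ and $\phi_j=\psi_j(x_j^\circ)-v^*=g_j+(\bar v_j-v^*)$. Condition (C1) is (7). Condition (C2) follows from the definition of $\psi_j$, since $M^*\in\mathcal V_j$ and $\kappa=\eta$. The choice of $n_j$ gives the first part of (C3). Since $\bar v_j$ is nonincreasing, it also gives
$$(n_j-1)\phi_j\le\theta\sigma_{j-1}+\theta t_{j-1}(\bar v_j-v^*)\le\theta\Big(1+\sum_{i<j}n_i\phi_i\Big).$$
Lemma B.1 now gives the regret bound.

**Proof of the Number of Batches.** Every batch except the last has $t_j>(1+\theta)t_{j-1}$ or $\sigma_j>(1+\theta)\sigma_{j-1}$. Both sequences are nondecreasing and lie in $[1,K+1]$ for $j\ge1$. So there are $O(\theta^{-1}\log K)$ batches. ∎

## C Proofs for the Fixed Grid

### C.1 Proof of Theorem 5.1

Every batch except the last has $t_j>(1+\theta)t_{j-1}$, which gives the number of batches. On this grid, (C3) holds whenever $\phi_j$ is nonincreasing. It remains to check (C1) and (C2), with $\delta=\mathsf{amb}_{\lambda,\eta}$.

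**Rule A.** Take $\phi_j=\min_x\psi_j(x)-v^*=\bar v_j+p_j-v^*$, which is nonincreasing.

In a game of $\mathcal V_j$ with value $\bar v_j$, the strategy $x_j^{\rm s}$ has exploitability at most $p_j/\eta$. By (1), $U_j(x_j^{\rm s})\ge\bar v_j-p_j/\eta$. If $q_j=1$, then (C1) follows from (7) and $g_j\ge p_j$. Otherwise $q_jg_j=2p_j/\eta$, and concavity gives
$$U_j(x_j)\ge\bar v_j+2p_j/\eta-p_j/\eta-\delta\ge v^*+\phi_j-\delta .$$

In both cases, convexity gives $\psi_j(x_j)\le\bar v_j+q_jg_j+p_j\le\bar v_j+3p_j/\eta$. Hence
$$\eta\,\mathrm{ex}_{M^*}(x_j)\le\psi_j(x_j)-v^*\le3\phi_j/\eta .$$
This is (C2) with $\kappa=\eta^2/3$ and $\zeta=0$.

**Rule B.** Take $\phi_j=\mathrm{clip}(m_j-v^*)$, which is nonincreasing because $m_j$ is. Since $\mathrm{clip}$ is nondecreasing and $1$-Lipschitz,
$$q_j\kappa\le\phi_j\le q_j\kappa+\bar v_j-v^*.$$
If $q_j>0$, then $m_j\ge\bar v_j+\kappa$. Concavity and (7) therefore give $U_j(x_j)\ge\bar v_j+q_j\kappa-\delta$, which implies (C1).

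If $m_j-v^*\ge2\kappa$, then $\phi_j/\kappa=1$ and (C2) is trivial. Otherwise, (7) gives
$$\eta\,\mathrm{ex}_{M^*}(x_j^\circ)\le\psi_j(x_j^\circ)-v^*\le m_j+\delta-v^*\le2\kappa+\delta .$$
By convexity, $\mathrm{ex}_{M^*}(x_j)\le q_j+(2\kappa+\delta)/\eta$. So (C2) holds with $\zeta=(2\kappa+\delta)/\eta$. Finally, $\kappa\le\eta$ gives $\kappa\zeta/2\le\kappa^2/\eta+\delta/2$. ∎

### C.2 Proof of Corollary 5.2

Take $\lambda=12VR$ and $\eta=\max\{1/B,R/K\}$. By (2) or (1), according to which term is larger, $K\,\mathsf{amb}_{\lambda,\eta}\le6R$. Also $\mathcal E_\lambda=O(VDH\iota R)$.

Rule A has $1/\kappa\le3B^2$. For Rule B, take $\kappa=\sqrt{\eta R/K}\le\eta$. Then $K\kappa^2/\eta=R$ and $1/\kappa\le\sqrt{BK/R}$. Use the rule with fewer batches. ∎

### C.3 Proof of Theorem 5.3

We compute payoffs and exploitabilities in the units of the matrices, in which regrets are doubled. For a row and column $\pi$, we have $W_{\mathcal N}(\pi)=1$ if the games in $\mathcal N$ disagree on that entry, and $W_{\mathcal N}(\pi)=0$ otherwise. If $\lambda\ge2$ and $\eta\le1$, an entry on which they disagree has $\tilde u_{\mathcal N}\ge2\ge\psi_{\mathcal N}$ in the original units.

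**Part (a).** Take $\lambda=2\sqrt{K/\log K}\ge2$, so that $\mathcal E_\lambda=O(\sqrt{K\log K})$. We check that $\mathsf{amb}_{\lambda,\gamma/2}=0$.

- If $\mathcal N$ is a singleton, use an optimal row.
- If $\mathcal N=\{M_+,M_-\}$, use $\mathsf G$. Its exploitability is at most $2\omega/\gamma$. It earns $\omega$ in columns 1 and 2, and the games disagree in column 3.
- If $\mathcal N$ contains $M_0$ and another game, use $\mathsf S$. Its exploitability is at most $\omega$. It earns $\gamma\omega$ in column 1, and the games disagree in columns 2 and 3.

Theorem 4.2 gives the adaptive bound.

For the fixed bound, use the grid of §5 with $\kappa=\omega/2$. Play $\mathsf G$ while $|\mathcal V_j|>1$, and an optimal row afterwards. While $|\mathcal V_j|>1$, every entry of $\mathsf G$ on which the games of $\mathcal V_j$ agree equals $\omega$. So Lemma B.1 applies with $\delta=\zeta=0$ and $\phi_j=(\omega/2)\mathbf 1\{|\mathcal V_j|>1\}$.

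**Part (b).** Write $r(x)=1-x(\mathsf S)$. Since $\omega/\gamma\le1/2$, the matrices give
$$u_{M_\pm}(x,2)\le2\omega\,r(x)-\omega,\qquad -\tfrac12\big(u_{M_+}(x,3)+u_{M_-}(x,3)\big)\ge\frac\omega\gamma\,r(x). \tag{8}$$
Hence $2\gamma\max_\pm\mathrm{ex}_{M_\pm}(x)-u_{M_\pm}(x,2)\ge\omega$ for every $x$. The two games agree in column 2, so $\mathsf{amb}_{\lambda,2\gamma}\ge\omega/2$ for all $\lambda$. Apply Theorem 4.1 with $\lambda=2K$.

**Part (c).** Consider the opponents who play column 1, then column 2, then column 3, changing only at grid points. Any phase may be empty. Let $\rho\ge0$ be the largest expected regret, in matrix units, over these opponents and the three games. Column 3 never produces negative regret.

*First phase.* Against column 1, the run has the same law in all three games. Let $\bar x_j$ be the expected strategy in batch $j$ of this run, and put $C_j=\rho+\sum_{i\le j}n_iu(\bar x_i,1)$.

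In $M_0$, the opponent may move to column 3 at the start of batch $j$. This shows that $n_jr(\bar x_j)\le C_{j-1}$. Since $u(x,1)\le\gamma\omega+\omega r(x)$,
$$C_j\le(1+\omega)C_{j-1}+\gamma\omega n_j .$$
As $B\le1/\omega$, it follows that $C_j\le e(\rho+\gamma\omega K)$ for every $j$.

*Second phase.* Fix $0\le j<B$, and let the opponent move to column 2 after batch $j$. The run has the same law in $M_+$ and $M_-$. For $i>j$, let $\bar x_i'$ be its expected strategies. Put $C_j'=C_j$ and $C_i'=C_{i-1}'+n_iu_{M_\pm}(\bar x_i',2)$.

The opponent may move to column 3 at the start of batch $i$. Averaging over $M_+$ and $M_-$, and using (8), gives
$$(\omega/\gamma)\,n_i\,r(\bar x_i')\le C_{i-1}' .$$
In particular $C_{i-1}'\ge0$. Also $C_B'\ge0$, by the definition of $\rho$. The first inequality in (8) now yields $C_i'\le(1+2\gamma)C_{i-1}'-\omega n_i$. By induction,
$$\omega(t_i-t_j)\le C_i'+\omega(t_i-t_j)\le(1+2\gamma)^{i-j}C_j .$$

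If $i-j\le\lceil1/\gamma\rceil$, the right side is at most $e^{3+2\gamma}(\rho+\gamma\omega K)\le21(\rho+\gamma\omega K)$. At most $1+\gamma B$ such windows cover the grid. Therefore
$$\omega K\le21(1+\gamma B)(\rho+\gamma\omega K).$$
The hypotheses give $21(1+\gamma B)\gamma\le1/2$, so $\rho\ge\omega K/(42(1+\gamma B))$. Halving returns to the original units. ∎

### C.4 Proof of Theorem 5.4

A fixed grid is a special adaptive grid, so $\alpha_{\rm ad}\le\alpha_{\rm fix}$. Corollary 5.2 with $R=K^{1/2+o(1)}$ gives both upper bounds on $\alpha_{\rm fix}$.

Conversely, let $(\alpha,\alpha')$ lie in the triangle. If $\alpha'=1/2$, then $\alpha=1/2$, and the case 2 example of §6 attains this point. Otherwise, take $\mathcal M_K=\mathcal M(\gamma,\omega)$ with $\gamma=K^{-\alpha}/100$ and $\omega=K^{-\alpha'}/300$.

Theorem 5.3(a) gives $\alpha_{\rm ad}\le\alpha$ and $\alpha_{\rm fix}\le\alpha'$. By part (b), at most $K^\alpha$ adaptive batches force regret $\Omega(K^{1-\alpha'})$. Since $\alpha'<1/2$, we get $\alpha_{\rm ad}=\alpha$. This also settles the case $\alpha'=\alpha$.

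Now let $\alpha<c<\alpha'$. Because $\alpha'\le2\alpha$, part (c) applies to every fixed grid with at most $K^c$ batches. It gives expected regret $\Omega(K^{1-\alpha'+\alpha-c})$. Since $2\alpha'\le1/2+\alpha$, this exponent is at least $1/2+(\alpha'-c)>1/2$. Hence $\alpha_{\rm fix}=\alpha'$. ∎

## D Proof of Theorem 6.1

Here $D=2|\mathcal M|$ and $V$ are constants, and we may assume that $K$ is large. Two trajectory laws agree exactly when the outcome laws agree at every tuple that is visited with positive probability. So $y$ hides $\mathcal N$ exactly when $W_{\mathcal N}(\pi_1,\pi_2)=0$ for all $\pi_1$ and all $\pi_2$ in the support of $y$. Let $x_{\rm u}$ be uniform on $\Pi_1$.

**Lower Bounds.** Suppose that $y$ hides a conflicting set $\mathcal N$. By compactness,
$$c_0=\min_x\max_{M\in\mathcal N}\mathrm{ex}_M(x)>0 .$$
Also $U_{\mathcal N}(x)\le u_M(x,y)\le1$ for every $M\in\mathcal N$. Hence $\mathsf{amb}_{\lambda,2/c_0}\ge1$. Theorem 4.1 with $\lambda=2VK$ gives $R+2\ge(1+2/c_0)^{-B}K$.

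If $y$ is also minimax in every game of $\mathcal N$, then $U_{\mathcal N}(x)\le v_M$ for all $M\in\mathcal N$. So $\mathsf{amb}_{\lambda,\eta}\ge\eta c_0$. Taking $\eta=1/B$ gives $R+2\ge c_0K/(eB)$.

**Upper Bound in Case 1.** Play $x_{\rm u}$ for $n=\lceil\sqrt K\rceil$ episodes and form $\mathcal V_2$. Then play a common optimal strategy of $\mathcal V_2$, if there is one.

Let $\mathcal N\ni M^*$ be conflicting. No strategy hides it, so each of the first $n$ episodes visits a tuple with $w_{\mathcal N}>0$ with conditional probability bounded below by a positive constant. By Azuma's inequality, except with probability $e^{-\Omega(n)}$, some $M\in\mathcal N$ has
$$\sum_{k\le n}\sum_h\ell_{M,M^*}(z_h^k)=\Omega(n)>2\iota .$$
Take a union bound over $\mathcal N$, and use (9) below. The total failure probability is at most $2|\mathcal M|e^{-\iota}+e^{-\Omega(n)}\le K^{-8}$. Outside this event, $\mathcal V_2$ contains $M^*$ and is not conflicting. The regret is then at most $n$.

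**Upper Bound in Case 2.** Use Theorem 5.1(b) and (1), with $\lambda=\sqrt K$ and $\kappa=\eta=K^{-1/2}$.

**Upper Bound in Case 3.** Fix $\mathcal N$, and let $\mathcal C\subseteq\Pi_2$ be the set of policies that hide it. Against $\mathcal C$, all games in $\mathcal N$ have the same payoff $u$. We claim that there is $x^0$ such that, for all small enough $\eta$,
$$\psi_{\mathcal N}(x^0)\le u(x^0,\pi_2)\qquad\text{for all }\pi_2\in\mathcal C .$$

This is vacuous if $\mathcal C$ is empty. Otherwise, let $m$ be the value when the opponent is restricted to $\mathcal C$. Then $m\ge\bar v:=\max_{M\in\mathcal N}v_M$.

- If $m>\bar v$, take $x^0$ optimal in the restricted game, and $\eta\le m-\bar v$.
- If $m=\bar v$, a minimax strategy of the restricted game hides the games of $\mathcal N$ with value $\bar v$, and is minimax in each of them. Since case 2 fails, these games have a common optimal strategy $x^0$. Then $u(x^0,\pi_2)\ge\bar v$ on $\mathcal C$. Also $\psi_{\mathcal N}(x^0)=\bar v$ once $\eta$ is at most every positive gap $\bar v-v_M$.

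This proves the claim. As there are finitely many sets $\mathcal N$, one constant $\eta\in(0,1]$ works for all of them.

Let $c_1$ be the least positive value of $W_{\mathcal N}(x_{\rm u},\pi_2)$ over all $\mathcal N$ and $\pi_2$. Put $\lambda=\sqrt K$, $\varepsilon=2/(c_1\lambda)$ and $x=(1-\varepsilon)x^0+\varepsilon x_{\rm u}$. For $\pi_2\notin\mathcal C$, we have $\tilde u_{\mathcal N}(x,\pi_2)\ge2\ge\psi_{\mathcal N}(x)$. For $\pi_2\in\mathcal C$, the claim gives $\psi_{\mathcal N}(x)-\tilde u_{\mathcal N}(x,\pi_2)\le2\varepsilon$.

Thus $\mathsf{amb}_{\lambda,\eta}=O(K^{-1/2})$. Theorem 5.1(a) guarantees regret $O(\sqrt K\log K)$ with $O(\log K)$ fixed batches. ∎

## E Proof of Lemma B.1

For an episode $k$ in batch $j$, put
$$b_h^k=\max_{M\in\mathcal V_j}\ell_{M,M^*}(z_h^k)\in[0,1],\qquad \Gamma_k=\mathbb E_k\sum_hb_h^k .$$
Here $\mathbb E_k$ conditions on the past, including $x^k$ and $y^k$.

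### E.1 There Are Few Bad Batches

For each $M$, both
$$\exp\big(L_t(M)-L_t(M^*)\big)\quad\text{and}\quad\exp\Big(\tfrac12\big(L_t(M)-L_t(M^*)\big)+\sum_{k\le t}\sum_h\ell_{M,M^*}(z_h^k)\Big)$$
are nonnegative supermartingales starting at $1$. For the second, the square root of a one-step likelihood ratio has mean $1-\ell\le e^{-\ell}$.

By Ville's inequality, except with probability $2|\mathcal M|e^{-\iota}$, none of these processes ever exceeds $e^\iota$. The first bound keeps $M^*$ in every confidence set. Each $M\in\mathcal V_j$ then has $L_{t_{j-1}}(M)\ge L_{t_{j-1}}(M^*)-\iota$. Together with the second bound, this gives
$$M^*\in\mathcal V_j,\qquad \sum_{k\le t_{j-1}}\sum_h\ell_{M,M^*}(z_h^k)\le2\iota\qquad\text{for all }j\text{ and all }M\in\mathcal V_j . \tag{9}$$

Call episode $k$ *$h$-kept* if the sum of $b_h^i$ over the earlier episodes $i$ of its batch is at most $\iota$. Consider the subsequence of $h$-kept episodes, and let $M^k$ attain the maximum in $b_h^k$. By (9), this subsequence satisfies the premise of Assumption 2.1 with $\beta=3\iota$. Hence
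$$\sum_{k\ h\text{-kept}}b_h^k\le3D\iota. \tag{10}$$

Call a batch *bad* if, for some $h$, it contains an episode that is not $h$-kept. Call it *good* otherwise. A bad batch contributes more than $\iota$ to (10) for that $h$. So there are at most $N=3DH$ bad batches.

Whether an episode is $h$-kept is known before it starts. Also, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. So $\exp\sum(\frac12\mathbb E_kb_h^k-b_h^k)$, with the sum over the $h$-kept episodes so far, is a supermartingale. Except with a further probability $He^{-\iota}$, Ville's inequality and (10) give $\sum_{k\ h\text{-kept}}\mathbb E_kb_h^k\le6D\iota+2\iota$ for every $h$. Therefore
$$\sum_{k\text{ in good batches}}\Gamma_k\le8DH\iota. \tag{11}$$
The total failure probability is at most $(2|\mathcal M|+H)e^{-\iota}=K^{-8}$.

### E.2 From Optimistic Payoffs to True Payoffs

Let $M^*\in\mathcal N$ and $\pi\in\Pi_1\times\Pi_2$. Put $\Gamma=\mathbb E^\pi_{M^*}\sum_h\max_{M\in\mathcal N}\ell_{M,M^*}(z_h)$. We show that
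$$\tilde u_{\mathcal N}(\pi)\le u_{M^*}(\pi)+1/\lambda+53\lambda\Gamma. \tag{12}$$

Fix $M\in\mathcal N$. Let $P$ and $Q$ be the trajectory laws of $\pi$ in $M$ and $M^*$, and let $\mathsf H^2=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. Put
$$Y_h=\prod_{i\le h}\sqrt{P_M(o_i\mid z_i)/P_{M^*}(o_i\mid z_i)},$$
so that $\mathsf H^2=1-\mathbb E_QY_H$. Let $\nu$ be the first $h$ with $Y_h>2$, or $H$ if there is none. Then
$$1-\mathbb E_QY_\nu=\mathbb E_Q\sum_{h\le\nu}Y_{h-1}\ell_{M,M^*}(z_h)\le2\Gamma .$$
Since $\mathbb E_QY_\nu^2\le1$, this gives $\mathbb E_Q(Y_\nu-1)^2\le4\Gamma$. Moreover,
$$Y_\nu-Y_H\le Y_\nu\mathbf 1\{Y_\nu>2\}\le2(Y_\nu-1)^2 .$$
Hence $\mathsf H^2\le2\Gamma+8\Gamma=10\Gamma$.

Total variation distance is at most $\sqrt{2\mathsf H^2}$, so
$$u_M(\pi)-u_{M^*}(\pi)\le\sqrt{20\Gamma}\le1/\lambda+5\lambda\Gamma .$$
The triangle inequality for $\sqrt\ell$ gives $\mathbb E_QI_{\mathcal N}\le4\Gamma$. From $P\le2Q+2(\sqrt P-\sqrt Q)^2$, we get
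$$\mathbb E_PI_{\mathcal N}\le2\,\mathbb E_QI_{\mathcal N}+4\mathsf H^2\le48\Gamma .$$
Maximizing the last two displays over $M$ proves (12). By bilinearity, (12) extends to pairs of mixed strategies.

### E.3 The Premiums Pay for the Bad Batches

For an episode $k$ in a good batch $j$, (12) and (C1) give
$$v^*-u_{M^*}(x_j,y^k)+\phi_j\le\delta+1/\lambda+53\lambda\Gamma_k .$$
In a bad batch, the left side is at most $3$ for the first episode. By (C2) and $\kappa\le1$, it is at most $2\phi_j/\kappa+\zeta$ for each of the other $n_j-1$ episodes.

Put $\Phi=\sum_jn_j\phi_j$. By (C3) and $\theta=\kappa/(2N)$, the bad batches contribute in total at most
$$N\Big(3+\frac{2\theta}\kappa(1+\Phi)+\theta K\zeta\Big)=3N+1+\Phi+\frac{K\kappa\zeta}2 .$$
Summing over all episodes and using (11),
$$\mathrm{Reg}(K)+\Phi\le K\delta+\frac K\lambda+424\lambda DH\iota+3N+1+\Phi+\frac{K\kappa\zeta}2 .$$
The terms $\Phi$ cancel, and $3N+1\le10\lambda DH\iota$. This proves the lemma. ∎
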